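# Exact linear formulations for facility layout with crossroads: a dichotomy by path structure

Claude

*Autonomous unpublished manuscript*

We study the arrangement of $n$ one-dimensional departments in rows along a network of paths with crossroads. The objective is the weighted sum of the center-to-center distances in the network. The single-row, T-row and multi-bay facility layout problems are special cases.

For every fixed path structure we determine, up to a constant factor in the exponent, the worst-case size of a smallest exact linear programming formulation. The constraints may depend on all lengths, but not on the transport weights. The size is $2^{\Theta(n)}$ if every block of the path structure consists of parallel paths between two points, and $2^{\Theta(n\log\log n)}$ otherwise. The first case contains all trees and all structures with at most two independent loops. The second case already occurs for four rows that are connected at both ends. The upper bounds come from dynamic programs and hold for arbitrary real lengths. The lower bounds hold for departments of unit length and need no complexity assumption.

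**Key words.** Facilities planning and design; Row Layout Problem; Extended Formulations; Dynamic Programming

## 1 Introduction

We consider the following Path Network Facility Layout Problem (`PNFLP`). A *path structure* is a connected simple graph $H$ with at least one edge. Replacing every edge by a segment of positive length gives a *network*. Some paths in this network are designated as *rows*. A row may pass through crossroads and may end anywhere, and every edge is used by at most one row.

We are given departments $[n]:=\{1,\dots,n\}$ with lengths $\ell_i>0$ and weights $w_{ij}=w_{ji}\ge 0$. A *layout* assigns to every department $i$ an interval of length $\ell_i$ in some row, such that intervals in the same row do not overlap. Let $d_{ij}$ be the shortest-path distance between the centers of $i$ and $j$. The task is to find a layout minimizing
$$\sum_{i<j}w_{ij}d_{ij}. \tag{1}$$

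The Single-Row Facility Layout Problem (`SRFLP`) arises if $H$ is one edge. The T-Row Facility Layout Problem (`TRFLP`) of Dahlbeck [8] arises if $H$ is a star with three edges, and the Multi-Bay Facility Layout Problem (`MBFLP`) [15] arises if $H$ is a comb. In these problems the rows are taken to be sufficiently long. The `TRFLP` was introduced as a step towards factories with several crossroads. This raises the question of which path structures can be treated exactly with an effort comparable to that for a single row.

An *instance* consists of the network, the rows and the department lengths, and we assume that it has a layout. An *exact formulation* of an instance is a system of linear equations and inequalities in $d$ and further continuous variables, such that for all $w\ge0$ the minimum of (1) over the system is the optimal value. Its *size* is the number of inequalities. Let $\operatorname{size}_H(n)$ be the smallest $\sigma$ such that every instance with path structure $H$ and at most $n$ departments has an exact formulation of size at most $\sigma$.

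The following network is central to our results.

**Example 1.** *In the* fan, *four rows of integer length $\Lambda$ start at a common crossroad. For $r=1,2,3$, the far ends of rows $r$ and $r+1$ are joined by an edge of length $2\tau$, where $3\tau\le\Lambda$. Let the* slot *$(r,p)$ be the $p$-th unit interval of row $r$, counted from the crossroad. Two slots of one row have distance $|p-p'|$. For $r\neq r'$, a shortest path uses either the crossroad or the far ends. Hence the distance between $(r,p)$ and $(r',p')$ is*
$$\min\{p+p'-1,\;2\Lambda+1-p-p'+2\tau|r-r'|\}=\Lambda+\tau|r-r'|-\big|\,p+p'-\Lambda-1-\tau|r-r'|\,\big|. \tag{2}$$
*Let $\Lambda=4$ and $\tau=1$, and move repeatedly to the farthest slot of the cyclically next row. Starting at $(1,2)$, we visit $(2,4)$, $(3,2)$, $(4,4)$ and $(1,4)$. So we return to row 1 with a shift of $2\tau$. Our lower bound exploits this shift.*

### 1.1 Literature Review

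The `SRFLP` can be solved by a dynamic program over subsets [16]. A model with betweenness variables is given in [1], and the convex hull of the distance vectors is studied in [2]. Exact approaches for the `MBFLP` and its extensions enumerate row assignments [9, 11] or extend the betweenness variables across a crossroad [8]. To the best of our knowledge, no classification of path structures by the size of exact formulations was known.

For the quadratic assignment problem, single-exponential algorithms are known if the graph of non-zero weights has small separators [6]. We allow arbitrary weights. A superexponential lower bound on the running time for that problem was derived from the Exponential Time Hypothesis in [7]. This hypothesis has recently been reported to be false; see [20], which also studies subexponential algorithms for ordering problems. Our lower bounds are unconditional. They concern linear formulations and dynamic programs, not arbitrary algorithms.

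Yannakakis [19] related the size of linear formulations to the non-negative rank. Exponential lower bounds are known for the cut polytope [10, 13] and, by the theorem of Rothvoss [17], for the matching polytope. Information-theoretic proofs of such bounds appear in [5, 12, 18]. Section 5.1 follows this line of work and uses the direct-sum argument of [4]. In Section 4 we use ball growing [3], and in Section 5.3 we borrow from [7] the idea of enumerating multiplicities.

### 1.2 Our Contribution

A *block* of a graph is a maximal 2-connected subgraph or a bridge. A *bundle* is a union of one or more internally disjoint paths with the same two ends, which we call its *poles*. Edges and cycles are bundles.

A *min-plus recursion* for an instance is a sequence of values, each of which is a linear form in $w$, the sum of two earlier values, or the minimum of two earlier values. These rules may depend on the instance but not on $w$. The last value must be the optimal value for all $w\ge0$.

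**Theorem 1.** *Let $H$ be a fixed path structure.*

a) *If every block of $H$ is a bundle, then $\operatorname{size}_H(n)=2^{\Theta(n)}$.*

b) *Otherwise, $\operatorname{size}_H(n)=2^{\Theta(n\log\log n)}$.*

*The same bounds hold for the worst-case length of a shortest min-plus recursion. An optimal layout can be computed with $2^{O(n)}$ arithmetic operations in case a) and with $2^{O(n\log\log n)}$ in case b). The lower bounds hold for departments of unit length.*

Hidden constants may depend on $H$ throughout. In particular, every fixed path structure allows one to do much better than enumerating the $2^{\Theta(n\log n)}$ orderings.

As an illustration, consider the `MBFLP` with rows of a common finite length and a second inter-row path at the right border, where the two path widths may differ. With three rows this problem has exact formulations of size $2^{O(n)}$. With four rows it needs size $2^{\Omega(n\log\log n)}$, see Section 5.4.

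## 2 The Path Network Facility Layout Problem

We first collect tools that apply to all path structures. The first is the standard passage from dynamic programs to linear programs, see [14].

**Proposition 2.** *A min-plus recursion of length $T$ yields an exact formulation of size at most $2T$.*

*Proof.* Introduce a variable $y_g$ for every value $g$. According to the rule for $g$, require $y_g\le c_g^\top w$, or $y_g\le y_{g'}+y_{g''}$, or both $y_g\le y_{g'}$ and $y_g\le y_{g''}$. The maximum of the last variable is the optimal value of the instance.

The dual program has at most $2T$ non-negative variables, and its equations do not depend on $w$. Its objective is $\sum_g\mu_gc_g^\top w$, where $\mu_g$ is the dual variable of $y_g\le c_g^\top w$. Adding the equations $d=\sum_g\mu_gc_g$ gives the formulation. □

From now on we subdivide the network at the ends of the rows. Let $k=O(1)$ be the resulting number of edges.

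A *piece* is a set of departments together with an interval of a row whose length equals their total length. A *skeleton* is a collection of non-overlapping pieces that partition $[n]$, such that every piece with at least two departments lies within one edge. The departments in such pieces are *free*, and the others are *fixed*. A layout *fits* the skeleton if the departments of every piece fill its interval in some order.

**Proposition 3.** *For every instance one can list $2^{O(n)}$ skeletons with at most $15k$ pieces each, such that for all $w\ge0$ some optimal layout fits one of them.*

*Proof.* Take an optimal layout. Fix the order in every row and, for every department, an edge of its row that contains its center. The feasible center positions form a polytope. On this polytope every $d_{ij}$ is a minimum of affine functions. So (1) is concave, and we may assume that the layout is a vertex.

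Call a maximal sequence of touching departments in a row a *run*. Every run contains an *anchor*, that is, a department that touches an end of the row or has its center at an end of its edge. Otherwise the run could be shifted in both directions. A row with $k'$ edges therefore contains at most $k'+3\le4k'$ runs.

Split the runs wherever the assigned edge changes. This gives at most $5k$ sequences. Split off the first and the last department of each sequence. The remaining departments of the sequence lie between two centers on one edge. So we obtain a skeleton with at most $15k$ pieces, and every anchor is a piece by itself.

This skeleton is determined by the partition of $[n]$ and a bounded amount of further data: the rows and the order of the pieces, their grouping into runs, and the anchor conditions. We enumerate these $O((15k)^n)$ possibilities and keep those that define a skeleton. □

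The *non-negative rank* $\operatorname{rk}_+$ of a matrix is the least number of non-negative rank-one matrices that sum to it. We call an instance *full* if all departments have length one and the rows have integer lengths with sum $n$. Its layouts are the bijections between departments and unit slots. Its *layout polytope* is the convex hull of their vectors $d$. The next statement is one direction of Yannakakis' theorem [19].

**Proposition 4.** *Let a full instance have an exact formulation of size $\sigma$, and let $F$ be a face of its layout polytope $P$. Then $F$ is the projection of a polyhedron defined by $\sigma$ inequalities and some equations. If affine functions that are non-negative on $F$ are evaluated at points of $F$, the resulting matrix has non-negative rank at most $\sigma+1$.*

*Proof.* Let $Q$ be the projection of the formulation onto the variables $d$. Exactness implies that $Q$ and $P$ coincide after adding the non-negative orthant. The sum $\sum_{i<j}d_{ij}$ is constant on $P$, so $P$ is the intersection of $Q$ with the corresponding hyperplane. One further equation gives $F$. By Farkas' lemma, each of the affine functions is a non-negative combination of the constant $1$ and the $\sigma$ slacks. □

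**Proposition 5.** *For every $H$ we have $\operatorname{size}_H(n)\ge2^{\Omega(n)}$.*

*Proof.* Let $n$ be even. Use one edge of length $n$ as the only row of a full instance, and give all other edges length $n$ as well. Pair the departments as $(a,a')$, $a\in[n/2]$, and maximize $d_{11'},d_{22'},\dots$ successively. On the resulting face, $a$ and $a'$ have positions $s_au_a$ and $-s_au_a$ relative to the middle of the row. Here $u_a=(n+1)/2-a$, and the signs $s_a\in\{\pm1\}$ are arbitrary. For $a<b$ we have $d_{ab}=u_a-s_as_bu_b$.

So the face maps affinely onto the cut polytope of $K_{n/2}$. Every extended formulation of this polytope has $2^{\Omega(n)}$ inequalities [10, 13], and Proposition 4 applies. □

## 3 Path Structures Consisting of Bundles

In this section every block of $H$ is a bundle. We show that all rows can be filled in one common sweep.

**Proposition 6.** *After $O(1)$ further subdivisions, every edge can be given a height function $h$ of slope $\pm1$ with the following property. For any two edges $e,f$, possibly equal, there are functions $\varphi,\psi$ and a number $\theta\in\{-1,0,1\}$ such that*
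$$d(x,y)=\varphi(x)+\psi(y)+\theta\,|h(x)-h(y)|,\qquad x\in e,\ y\in f. \tag{3}$$

*Proof.* If $e$ and $f$ lie in different blocks, then $d(x,y)=d(x,v)+d(v,y)$ for a cut vertex $v$, and we take $\theta=0$.

Now consider one block, with poles $s,t$ and paths of lengths $\lambda_1,\lambda_2,\dots$. Let $\lambda=\min_a\lambda_a$. On path $a$ we use the coordinate $u\in[-\lambda_a/2,\lambda_a/2]$, increasing from $s$ to $t$. We subdivide this path at $-\lambda/2$, $0$ and $\lambda/2$, and set
$$h=\begin{cases}|u|,&\text{on edges with }u\ge-\lambda/2,\\ u+(\lambda_a+\lambda)/2,&\text{on edges with }u\le-\lambda/2.\end{cases}$$
Let $x$ and $y$ have coordinates $u$ and $u'$. We distinguish three cases.

1) Let $e$ and $f$ lie on different paths. Then $d(x,y)=\min\{d(x,s)+d(y,s),\,d(x,t)+d(y,t)\}$. The number $\gamma(u):=(d(x,s)-d(x,t))/2$ is the point of $[-\lambda/2,\lambda/2]$ nearest to $u$. Up to functions of a single point, $d(x,y)$ therefore equals $-|\gamma(u)+\gamma(u')|$. If both edges lie in $[-\lambda/2,\lambda/2]$ and on opposite sides of $0$, this is $-|h(x)-h(y)|$. Otherwise $\gamma$ is constant on one of the edges or has the same sign on both, and we take $\theta=0$.

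2) Let $e\ne f$ lie on path $a$, with $u\ge u'$. Then
$$d(x,y)=\min\{u-u',\,\lambda_a+\lambda-(u-u')\}=\tfrac{\lambda_a+\lambda}{2}-\big|u-u'-\tfrac{\lambda_a+\lambda}{2}\big|.$$
If $u\ge\lambda/2$ on $e$ and $u'\le-\lambda/2$ on $f$, this is (3) with $\theta=-1$. Otherwise $u-u'\le(\lambda_a+\lambda)/2$ throughout, so $d(x,y)=u-u'$ and $\theta=0$.

3) Let $e=f$ lie on path $a$. Then $|u-u'|\le\lambda_a/2$, and hence $d(x,y)=|u-u'|=|h(x)-h(y)|$. □

**Theorem 7.** *If every block of $H$ is a bundle, then every instance has a min-plus recursion of length $2^{O(n)}$.*

*Proof.* Subdivide as in Proposition 6, then apply Proposition 3 and fix a skeleton. Let $h_i$ be the height of the center of the free department $i$. By (3), the objective on the fitting layouts is a constant plus
$$\sum_i\varphi_i(h_i)+\sum_{i<j}\theta_{ij}w_{ij}|h_i-h_j|.$$
Here and below, indices range over the free departments. The constant and the values of the $\varphi_i$ are linear in $w$.

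List the free departments by non-decreasing height, and let $S$ be the set of those listed before $i$. Then $h_i$ is a number $h(S,i)$ that depends only on $S$ and $i$. It is the lowest height of the piece of $i$, plus the lengths of the members of $S$ in this piece, plus $\ell_i/2$. Give the state $(S,i)$ the cost
$$\varphi_i(h(S,i))+h(S,i)\Big(\sum_{j\in S}\theta_{ij}w_{ij}-\sum_{j\notin S\cup\{i\}}\theta_{ij}w_{ij}\Big).$$
Allow a transition from $(S,i)$ to $(S\cup\{i\},j)$ if $h(S,i)\le h(S\cup\{i\},j)$.

Every sequence of transitions that lists all free departments defines a fitting layout, and every fitting layout arises in this way. The costs of the states add up to the objective value, apart from the constant. So we obtain a shortest path problem in an acyclic graph with $O(n^22^n)$ arcs that does not depend on $w$. Finally, we take the minimum over all skeletons. □

**Remark 1.** For the problems of [8] the base can be made explicit. Let $\operatorname{cut}(S)=\sum_{i\in S,\,j\notin S}w_{ij}$. In a tree, (1) is the integral over all points of the weight that crosses the point. As in [16], the smallest contribution of a row that is entered at one end and contains the set $S$ is
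$$f(S)=\min_{i\in S}\Big\{f(S\setminus\{i\})+\tfrac{\ell_i}{2}\big(\operatorname{cut}(S)+\operatorname{cut}(S\setminus\{i\})\big)\Big\},\qquad f(\emptyset)=0.$$
Put $g_1=f$ and $g_r(S)=\min_{U\subseteq S}\{g_{r-1}(U)+w_{path}\operatorname{cut}(U)+f(S\setminus U)\}$. Then $g_m([n])$ is the optimal value of the `MBFLP` with $m$ rows and path width $w_{path}$. This gives size $O(m3^n)$. For the `TRFLP` we enumerate the department on the crossroad [8, Proposition 2] and split the others into three sets in the same way. This gives size $O(n3^n)$.

## 4 Arbitrary Path Structures

For general $H$ we show that every layout decomposes into small parts that can be optimized independently, once a few departments are fixed.

Measure coordinates on each edge from one of its ends. The distance between points $x$ and $y$ on two given edges is the minimum of four functions $\pm x\pm y+\text{const}$, and also of $|x-y|$ if the edges coincide. Consider all lines on which two distinct functions among these four and $\pm(x-y)$ agree. They yield a set $C=-C$ of $O(k^2)$ numbers, with $0\in C$, such that for any two edges the distance is affine on every rectangle that meets none of the lines
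$$x=c,\qquad y=c,\qquad y=\pm x+c,\qquad c\in C. \tag{4}$$

Let $C_r$ be the set of sums of $r$ elements of $C$, with repetitions allowed. Then $|C_r|\le(r+1)^{|C|}$. For $A\subseteq\mathbb R$ we define
$$A^{(r)}:=(A\cup-A)+C_r.$$
We have $A\subseteq A^{(r)}\subseteq A^{(r+1)}=(A^{(r)})^{(1)}$. Moreover, $y\in\{x\}^{(r)}$ holds if and only if $x\in\{y\}^{(r)}$.

Let $n$ be large and $\varepsilon=1/\log_2n$. Two pieces of free departments with coordinate intervals $I$ and $J$ are *linked* if $I^{(1)}\cap J\ne\emptyset$. A skeleton is *separated* if the following two conditions hold:

- No coordinate interval of a piece of free departments contains an element of $C$.
- Every connected component of the link relation contains at most $\varepsilon n$ departments.

**Proposition 8.** *Let a layout fit a skeleton with at most $15k$ pieces. Then it fits a separated skeleton that is obtained in two steps. First, the pieces are split into $(\log n)^{O(1)}$ pieces. Second, some pieces with at most $\varepsilon n$ departments in total are split into single departments.*

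*Proof.* Let $X$ be the set of center coordinates of the free departments. For $A\subseteq\mathbb R$, let $\nu(A)$ be the number of free departments with center coordinate in $A$. A single coordinate counts at most $k$ departments. Put
$$\rho=\lceil\log_{1+\varepsilon}n\rceil=O(\log^2n),\qquad g=2(\rho+2)^{|C|}=(\log n)^{O(1)}.$$
The set $Y=X^{(\rho)}$ has at most $gn$ elements. Every interval $I$ satisfies
$$\nu(I^{(\rho)})=\nu\big((I\cap Y)^{(\rho)}\big)\le kg\,|I\cap Y|.$$
So we can partition $\mathbb R$ into $O(kg^2/\varepsilon)$ intervals $I_1,I_2,\dots$ with $\nu(I_a^{(\rho)})\le\varepsilon n$.

Start with $U=\mathbb R$ and $Z=\emptyset$. For $a=1,2,\dots$ choose the smallest $r\ge0$ with
$$\nu(U\cap I_a^{(r+1)})\le(1+\varepsilon)\,\nu(U\cap I_a^{(r)}).$$
We have $r\le\rho$, because otherwise $\nu(U\cap I_a^{(\rho+1)})>(1+\varepsilon)^\rho\ge n$. Put $K_a=U\cap I_a^{(r)}$, add $(U\cap I_a^{(r+1)})\setminus K_a$ to $Z$, and remove $I_a^{(r+1)}$ from $U$. At the end, $Z$ and the sets $K_a$ partition $\mathbb R$, and
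$$\nu(Z)\le\varepsilon n,\qquad\nu(K_a)\le\varepsilon n,\qquad K_a^{(1)}\cap K_b=\emptyset\quad(a\ne b). \tag{5}$$

Each of the sets $I_a^{(r)}$ and $I_a^{(r+1)}$ used here is a union of at most $g$ intervals. Mark the ends of all these intervals, as well as the elements of $C$. There are $(\log n)^{O(1)}$ marks, and an interval without marks lies in $Z$ or in one set $K_a$.

In the first step, we split off every free department whose closed coordinate interval contains a mark. There are at most two such departments per piece and mark. The maximal sequences that remain become pieces, and they contain no marks. In the second step, we split those remaining pieces that lie in $Z$ into single departments. By (5), this concerns at most $\varepsilon n$ departments. Again by (5), linked pieces now lie in the same set $K_a$, so the skeleton is separated. □

This leads to the following approach.

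**Algorithm 1:** Exact approach for the `PNFLP`

1. List the skeletons of Proposition 3.
2. List all their two-step refinements within the bounds of Proposition 8, and keep the separated ones.
3. For every separated skeleton, optimize the orders in each component of the link relation independently, by enumeration.
4. Return the best layout found.

**Theorem 9.** *Algorithm 1 is correct and yields a min-plus recursion of length $2^{O(n\log\log n)}$.*

*Proof.* By Propositions 3 and 8, some optimal layout fits one of the listed skeletons. The list does not depend on $w$. The first refinement is described by an ordered partition of $[n]$ into $(\log n)^{O(1)}$ sets, which gives $2^{O(n\log\log n)}$ possibilities. The second is described by at most $\varepsilon n$ departments and their ranks within their pieces, which gives at most $2^nn^{\varepsilon n}=4^n$ possibilities.

Fix a separated skeleton. By (4), the distance between free departments in different components is affine in their two coordinates. Any other distance depends on at most one component. So (1) is a constant plus a sum of one function per component, and all values are linear in $w$. Each component allows at most $n^{\varepsilon n}=2^n$ choices of orders. □

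The recursions of Theorems 7 and 9 can be set up with polynomially many arithmetic operations per value or enumerated candidate. An optimal layout is recovered by backtracking.

## 5 The Lower Bound

We first construct a matrix whose columns are vectors of $\Theta(N)$ bits and whose non-negative rank is $2^{\Omega(N)}$. Then we store these bits in layouts of the fan with only $O(N/\log\log N)$ departments.

### 5.1 A Matrix of Large Non-negative Rank

Let $N\ge31$ be odd. We are given $N$ *terminals* and $R$ colors, with $N/R$ terminals of each color. A *type* is a set of one or two colors. For every type there are $W\ge\max\{40N/R^2,360\}$ *wires*.

A *connection* $(e,\omega)$ consists of a pair $e$ of terminals and a wire $\omega$ whose type is the set of colors of $e$. The rows of the matrix $S$ are the sets $A$ of connections with pairwise disjoint pairs. Its columns are the 0/1 vectors $b$ on the terminals and wires that have an odd number of ones on the terminals. We define
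$$S(A,b)=\sum_{u\text{ not covered by }A}b_u+\sum_{(\{u,v\},\omega)\in A}\big(|b_u-b_\omega|+|b_v-b_\omega|\big)-1, \tag{6}$$
where the first sum ranges over terminals. By parity, some uncovered terminal has value one or some pair has two different values. Hence $S\ge0$.

If $b_u$ and $b_v$ were compared directly, (6) would be twice the slack of an odd-set inequality of the matching polytope. Our layouts can only compare bits of the same color, which is why we need the wires.

**Proposition 10.** *We have $\operatorname{rk}_+(S)\ge e^{(N-3)/800}$.*

*Proof.* Let $S(A,b)=\sum_{t=1}^Tf_t(A)g_t(b)$ with $f_t,g_t\ge0$, and put $K=(N-3)/2$. We generate a random entry of $S$ and a random term $t$, and show that $t$ carries $\Omega(K)$ units of information.

*The experiment.* Choose a uniformly random sequence of disjoint pairs of terminals $e_1,\dots,e_K$. For every $j$ choose, independently and uniformly, a wire $\omega_j$ of the type of $e_j$, a number $D_j\in\{1,2\}$ and a bit $\xi_j$. Put
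$$(\alpha_j,\beta_j)=\begin{cases}(1,0),&\text{if }\omega_j=\omega_i\text{ for some }i\neq j,\\(\xi_j,0),&\text{otherwise, if }D_j=1,\\(0,\xi_j),&\text{otherwise, if }D_j=2.\end{cases}$$
Let $A=\{(e_j,\omega_j):\alpha_j=0\}$. Let $b$ be zero on $e_j$ and $\omega_j$ for all $j$ with $\beta_j=0$, and one everywhere else.

If $\alpha_j=0$, then $b$ is constant on $e_j$ and $\omega_j$. If $\alpha_j=1$, then $b$ is zero on $e_j$. So only the three unpaired terminals contribute to (6), and $S(A,b)=2$. Draw $t$ with probability $f_t(A)g_t(b)/2$.

Let $\Phi=(e_j,\omega_j,D_j)_{j\in[K]}$. The bits $\xi_j$ are independent given $\Phi$, and the experiment is symmetric in $j$. Measuring mutual information with natural logarithms, we obtain
$$K\cdot I(t;\xi_1\mid\Phi)\le I(t;\xi_1,\dots,\xi_K\mid\Phi)\le\ln T. \tag{7}$$

*Five terminals.* Let $X$ consist of $e_1$ and the three unpaired terminals. Put $\omega_{e_1}=\omega_1$. For each of the nine other pairs $e\subset X$, draw an independent uniform wire $\omega_e$ of its type. Conditioning also on these wires does not change $I(t;\xi_1\mid\Phi)$.

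Let $\Psi$ consist of $X$, the ten wires $\omega_e$ and $(e_j,\omega_j,D_j)_{j\ge2}$. Given $\Psi$, the pair $(e_1,D_1)$ is uniform on its 20 possible values. Call $\Psi$ *good* if the ten wires are distinct and differ from $\omega_2,\dots,\omega_K$.

Given $X$, a pair $e_j$ with $j\ge2$ has a prescribed type with probability at most $(N/R)^2/\binom{N-5}{2}\le3/R^2$. So the probability that $\Psi$ is not good is at most
$$\frac{45}{W}+10K\cdot\frac{3}{R^2W}\le\frac18+\frac38=\frac12.$$

Fix a good $\Psi$. For $j\ge2$, the values $\alpha_j$ and $\beta_j$ do not depend on $e_1$. Moreover, $(\alpha_j)_{j\ge2}$ and $(\beta_j)_{j\ge2}$ are independent, because they are functions of disjoint sets of bits $\xi_j$.

Let $A_0$ and $b_0$ be the row and the column defined by the indices $j\ge2$ alone. For a pair $e\subset X$, let $A_e=A_0\cup\{(e,\omega_e)\}$, and let $b_e$ arise from $b_0$ by setting $e$ and $\omega_e$ to zero. If $z$ is $0$ or a pair in $X$, put $F_t(z)=\mathbb E f_t(A_z)$ and $G_t(z)=\mathbb E g_t(b_z)$, where the expectation is over $\xi_2,\dots,\xi_K$. By independence and (6),
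$$\sum_tF_t(e)G_t(e)=\sum_tF_t(0)G_t(e)=\sum_tF_t(e)G_t(0)=2,\qquad\sum_tF_t(0)G_t(0)=4, \tag{8}$$
$$\sum_tF_t(e)G_t(e')=0\qquad\text{if }e\cap e'=\emptyset. \tag{9}$$
Indeed, in (9) only the fifth terminal of $X$ contributes to the sums in (6).

*Counting.* Given $e_1=e$, the distributions of $t$ for $(\alpha_1,\beta_1)=(0,0)$, $(1,0)$ and $(0,1)$ are
$$P_e(t)=\tfrac12F_t(e)G_t(e),\qquad P_e^1(t)=\tfrac12F_t(0)G_t(e),\qquad P_e^2(t)=\tfrac12F_t(e)G_t(0).$$
Let $\delta_e^i$ be the total variation distance between $P_e$ and $P_e^i$. For $x,y\ge0$ we have $xy\ge1-(1-x)_+-(1-y)_+$. Apply this to $x=F_t(0)/F_t(e)$ and $y=G_t(0)/G_t(e)$, multiply by $P_e(t)$ and sum. This gives
$$\sum_{t:\,P_e(t)>0}\tfrac12F_t(0)G_t(0)\ge1-\delta_e^1-\delta_e^2. \tag{10}$$

By (9), for fixed $t$ the pairs $e$ with $P_e(t)>0$ intersect pairwise. In a set of five elements there are at most four such pairs. Summing (10) over the ten pairs and using (8), we get $8\ge10-\sum_e(\delta_e^1+\delta_e^2)$. So the 20 numbers $\delta_e^i$ have average at least $1/10$.

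Given $\Psi$, $e_1=e$ and $D_1=i$, the mutual information of $t$ and $\xi_1$ is the average relative entropy of $P_e$ and $P_e^i$ with respect to their mean. By Pinsker's inequality it is at least $(\delta_e^i)^2/2$. By convexity, its average is at least $1/200$ for every good $\Psi$. Hence $I(t;\xi_1\mid\Phi)\ge1/400$, and (7) gives $\ln T\ge K/400$. □

### 5.2 A Face for the Fan

Let $1\le\tau<m$ be integers. We consider the full instance on the fan of Example 1 with $\Lambda=8m$. It has $32m$ departments. We write $\mathbf 1[\cdot]$ for the indicator of a condition.

**Proposition 11.** *The layout polytope has a face whose distance vectors correspond to the permutations $x$ of $[m]$. On this face the following are affine functions of $d$:*
$$\mathbf 1[x_a=y]\quad(a,y\in[m]),\qquad\operatorname{near}(a,a'):=\mathbf 1[0<x_{a'}-x_a<\tau]\quad(a\ne a'). \tag{11}$$

*Proof.* Put $M=2m$. For $z\in[M]$ we call the slots
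$$(1,M+z),\quad(2,3M+1+\tau-z),\quad(3,M+z),\quad(4,3M+1+\tau-z)$$
*active*, with coordinate $z$. Divide every row into consecutive *zones*. The active slots form one zone, and every other slot is a zone by itself.

Divide the departments into classes $C_1,\dots,C_4$ of size $\Lambda$. Assign the members of $C_r$ to the zones of row $r$, as many to each zone as it has slots. Let $o_r$ be the department assigned to $(r,1)$. We pass to smaller faces by optimizing linear functions one after another.

1) Minimize $\sum_{r<r'}d_{o_ro_{r'}}$. Distinct slots have distance at least one, with equality only for neighbors in a row and for two first slots. So $o_1,\dots,o_4$ occupy the four first slots.

2) Minimize $\sum_r\sum_{i\in C_r}d_{io_r}$, where $d_{ii}=0$. A department in a $p$-th slot has distance $p-1$ from $o_r$ if they share a row, and distance $p$ otherwise. So every class fills one row.

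3) Minimize the sum of all distances between $C_r$ and $C_{r+1}$, $r=1,2,3$. By (2), the total distance between two rows depends only on $|r-r'|$, and it is strictly smallest for $|r-r'|=1$. So the classes appear in their natural order or in the reverse order. Reversal is an isometry of the fan, so we may assume that $C_r$ fills row $r$.

4) Maximize $\sum_r\sum_{i\in C_r}\zeta_id_{io_r}$, where $\zeta_i$ is the number of the zone assigned to $i$, counted from the crossroad. By the rearrangement inequality, exactly those layouts remain in which every department lies in its zone.

5) Index the $M$ active departments of each class by the symbols $a^-,a^+$, $a\in[m]$. By (2), active slots with coordinates $z$ and $z'$ in consecutive rows have distance $\Lambda+\tau-|z-z'|$. Maximize the sum of the distances between equally indexed departments of consecutive classes. Then the four departments with index $i$ have a common coordinate $z_i$, and $z$ is an arbitrary bijection onto $[M]$.

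On this face, $|z_i-z_j|$ is a distance in row 1. By (2), the distance between $i$ in row 1 and $j$ in row 4 is $\Lambda+3\tau-|z_i-z_j-2\tau|$. For $y=0,\dots,M+1$, the slot $(3,3M+1+2\tau-y)$ exists and is not active, so its occupant is known. Its distance to $i$ in row 1 is $\Lambda+2\tau-|z_i-y|$. Hence $|z_i-z_j|$, $|z_i-z_j-2\tau|$ and, for $y\in[M]$,
$$\mathbf 1[z_i=y]=\tfrac12\big(|z_i-y-1|-2|z_i-y|+|z_i-y+1|\big)$$
are affine in $d$.

Next we minimize $\sum_a|z_{a^+}-z_{a^-}|$, and then the number of $a$ for which $z_{a^-}$ is even. On the resulting face, $z_{a^-}=2x_a-1$ and $z_{a^+}=2x_a$ for an arbitrary permutation $x$ of $[m]$. So $\mathbf 1[x_a=y]$ is affine. For $h\in\{0,\tau\}$ we have
$$|z_{a'^+}-z_{a^-}-2h|-|z_{a'^+}-z_{a^+}-2h|=2\cdot\mathbf 1[x_{a'}-x_a\ge h]-1.$$
Half the difference of these two functions is $\operatorname{near}(a,a')$. □

### 5.3 Storing the Matrix in a Layout

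**Theorem 12.** *There are full instances on the fan with at most $n$ departments whose exact formulations all have size $2^{\Omega(n\log\log n)}$.*

*Proof.* Let $n$ be large. Let $q$ be the largest odd integer not exceeding $(\log_2n)^{1/3}$, and let $s$ be the largest odd integer with $2^s\le\sqrt q$. Put $R=q^2$, and let $G$ be the largest odd multiple of $R$ with $32\cdot41GR\le n$. We use Proposition 11 with
$$\tau=41G,\qquad m=R\tau.$$
Then $m=\Theta(n)$ and $s=\Theta(\log\log n)$. Suppose that the instance has an exact formulation of size $\sigma$.

We call the $m$ permuted objects *items*. The position $(\kappa-1)\tau+c$ has *color* $\kappa\in[R]$ and *column* $c\in[\tau]$. We also identify the colors with the elements of $[q]\times[q]$. The first $G$ columns are *terminal columns*, and the other $40G$ are *wire columns*.

Divide the items into $G$ *terminal groups* and $40G$ *wire groups*, each of size $R$. The items of every group are numbered by $[R]$ and divided, in the same way in all groups, into $q$ *pools* of size $q$. Give each wire group a residue modulo $R$, using every residue $40G/R$ times.

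*Words.* A *word family* assigns a word in $\{0,1\}^s$ to every pair of a group and a color. In a wire group with residue $h$, we require that the words of colors $\kappa$ and $\kappa'$ agree whenever $\kappa+\kappa'\equiv h\pmod R$.

The bits of the terminal groups are our terminals. Their number $N=sGR$ is odd. In a wire group, each of the $s$ common bits of such colors $\kappa,\kappa'$ is a wire of type $\{\kappa,\kappa'\}$. So every type has $W=40sG/R=40N/R^2$ wires, and Proposition 10 applies. The vectors $b$ in (6) are the word families with an odd number of ones in the terminal groups.

*Patterns.* A *pattern* gives every item a label in $\{0,1\}^s$ and every column $c$ a bijection $\pi_c$ from item numbers to colors, subject to the following rules:

- For a terminal column, $\pi_c$ maps pool $i$ onto $\{i\}\times[q]$.
- For a wire column, $\pi_c$ maps pool $j$ onto $[q]\times\{j\}$.
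- The labels in the terminal groups contain an odd number of ones in total.

Every terminal column is *admissible* for every terminal group. A wire column $c$ is admissible for a wire group with residue $h$ if the items $\pi_c^{-1}(\kappa)$ and $\pi_c^{-1}(\kappa')$ of this group have equal labels whenever $\kappa+\kappa'\equiv h$. No other column is admissible.

By setting some of the non-negative functions (11) to zero, we obtain the face of the pattern, which is defined by two conditions:

(i) The item with number $a$ of a group lies in an admissible column $c$ and has color $\pi_c(a)$.

(ii) The positions of two items of the same group differ by at least $\tau$.

*Every permutation in this face defines a vector $b$.* By (ii), every group has exactly one item of each color, and the columns of these items are non-decreasing in the color. For each color, the sum of the columns over all groups is $1+\dots+\tau$. Hence every group stays in a single column. Let the word of a group and a color be the label of its item of that color. By (i) this is a word family, and it has the required parity.

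*Few patterns produce all vectors $b$.* Given $b$, label the items of each pool with the $q$ words of the colors belonging to this pool, in sorted order. For each group, choose a bijection from item numbers to colors that respects the pools and reproduces its words. Sort the terminal groups by these bijections and assign them to the terminal columns in that order. Do the same with the wire groups. This defines a pattern and a permutation in its face that produces $b$.

There are $m/q$ pools, and each has at most $(q+1)^{\sqrt q}$ sorted labelings. There are at most $(\tau+1)^{2R!}$ pairs of sorted lists of bijections. Since $R!=n^{o(1)}$, the number of patterns used is at most
$$(q+1)^{m/\sqrt q}\,(\tau+1)^{2R!}=2^{o(n)}. \tag{12}$$

*The rows of $S$ are affine on the face of a pattern.* Every bit is a sum of indicators $\mathbf 1[x_a=y]$. Let $u$ be a terminal of color $(i,j)$, and let $\omega$ be a wire whose type contains this color.

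Let $U$ be the set of those items in pool $i$ of the group of $u$ whose label has a one in the bit position of $u$. Define $V$ in the same way for pool $j$ of the group of $\omega$. Terminal columns precede wire columns. So for $a\in U$ and $a'\in V$ we have $\operatorname{near}(a,a')=1$ exactly if the two items have the same color. The only color they can share is $(i,j)$. Therefore
$$b_ub_\omega=\sum_{a\in U}\sum_{a'\in V}\operatorname{near}(a,a').$$
Thus $|b_u-b_\omega|=b_u+b_\omega-2b_ub_\omega$ is affine on the face, and so is $S(A,\cdot)$ for every $A$. These functions are non-negative on the face because $S\ge0$.

By Proposition 4, the vectors $b$ produced by one pattern form a submatrix of $S$ with non-negative rank at most $\sigma+1$. With (12) and Proposition 10 we obtain
$$2^{o(n)}(\sigma+1)\ge\operatorname{rk}_+(S)\ge e^{(N-3)/800}.$$
Since $N=sm/41=\Theta(n\log\log n)$, the claim follows. □

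### 5.4 Proof of Theorem 1

The upper bounds follow from Theorems 7 and 9 together with Proposition 2. By the same proposition, lower bounds for formulations carry over to min-plus recursions. The lower bound in a) is Proposition 5. It remains to transfer Theorem 12 to every $H$ that has a block $B$ which is not a bundle.

Such a block is 2-connected and not a cycle, so it contains a bundle with at least three paths. Choose one with the largest number of edges, with poles $s,t$ and paths $P_1,P_2,P_3,\dots$. This bundle is not all of $B$. So $B$ contains an ear, that is, a path that meets the bundle exactly in its two ends $u\ne v$.

By maximality $\{u,v\}\ne\{s,t\}$, so we may assume that $u$ is an inner vertex of $P_1$. After renaming, either $v$ lies on $P_1$ between $s$ and $u$, possibly with $v=s$, or $v$ is an inner vertex of $P_2$. Let $Z$ be the part of that path between $s$ and $v$.

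If we contract $Z$ to a vertex $o$, then $P_1$, $P_2$, $P_3$ and the ear form five internally disjoint paths. Two of them join $o$ and $u$, two join $o$ and $t$, and one joins $u$ and $t$. Give the two paths of each pair the lengths $\Lambda$ and $\Lambda+2\tau$, and give the fifth path the length $2\tau$. As rows, take the initial parts of length $\Lambda$ of the four paths at $o$. This is the fan, where $u$ and $t$ are the far ends of rows 2 and 3.

In $H$ itself we give the edges of $Z$ a length $\eta>0$, and all remaining edges the length $4\Lambda$. We obtain full instances with the same layouts as the fan. Their distance vectors converge to those of the fan as $\eta\to0$.

Let $\sigma=\operatorname{size}_H(n)$. Relax every facet inequality of the layout polytope of the fan just enough to make it valid for the instance with parameter $\eta$. By Proposition 4, the slacks of the layouts in these inequalities form a matrix of non-negative rank at most $\sigma+1$. As $\eta\to0$, this matrix converges to the slack matrix for the fan. The bound on the non-negative rank is preserved in the limit: normalize the left factors to have sum one and pass to a convergent subsequence.

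By Yannakakis' theorem [19], a polytope whose slack matrix has non-negative rank $T$ has an extended formulation with $T$ inequalities. So the fan instance has an exact formulation of size at most $\sigma+1$, and Theorem 12 gives $\sigma\ge2^{\Omega(n\log\log n)}$. □

The same limit argument proves the statement about the `MBFLP` in Section 1.2. Four rows of length $\Lambda$ with path width $\eta$ at the left border and $2\tau$ at the right border converge to the fan. With three rows, the network is a bundle and Theorem 7 applies.

## 6 Conclusion and Future Work

We classified all fixed path structures by the worst-case size of their exact linear formulations. Adding a fixed number of crossroads to a tree keeps this size single-exponential, as for a single row. The size becomes superexponential exactly if some block is not a bundle, and then it is always $2^{\Theta(n\log\log n)}$.

These results are asymptotic. The constants in Sections 4 and 5 are poor, and we did not carry out computational experiments. It remains open to determine the best bases of the exponential functions, and to decide whether the same dichotomy holds for semidefinite formulations. From a practical point of view, it would be interesting to compare the recursions of Remark 1 with the branch-and-cut approach of [8].

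## References

[1] A. R. S. Amaral. A new lower bound for the single row facility layout problem. *Discrete Applied Mathematics*, 157(1):183–190, 2009.

[2] A. R. S. Amaral and A. N. Letchford. A polyhedral approach to the single row facility layout problem. *Mathematical Programming*, 141(1-2):453–477, 2013.

[3] B. Awerbuch. Complexity of network synchronization. *Journal of the ACM*, 32(4):804–823, 1985.

[4] Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar. An information statistics approach to data stream and communication complexity. *Journal of Computer and System Sciences*, 68(4):702–732, 2004.

[5] G. Braun and S. Pokutta. The matching polytope does not admit fully-polynomial size relaxation schemes. In *Proceedings of SODA*, 2015.

[6] L. Bülte, P. Mayer, L. Müller, and P. Mutzel. A separator-based algorithm for the graph edit distance problem. arXiv:2608.04583, 2026.

[7] M. Cygan, F. V. Fomin, A. Golovnev, A. S. Kulikov, I. Mihajlin, J. Pachocki, and A. Socała. Tight lower bounds on graph embedding problems. *Journal of the ACM*, 64(3), 2017.

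[8] M. Dahlbeck. A mixed-integer linear programming approach for the T-row and the multi-bay facility layout problem. *European Journal of Operational Research*, 295(2):443–462, 2021.

[9] M. Dahlbeck, A. Fischer, P. Hungerländer, and K. Maier. New exact approaches for the combined cell layout problem and extensions of the multi-bay facility layout problem. Optimization Online, 2020.

[10] S. Fiorini, S. Massar, S. Pokutta, H. R. Tiwary, and R. de Wolf. Exponential lower bounds for polytopes in combinatorial optimization. *Journal of the ACM*, 62(2), 2015.

[11] A. Fischer, F. Fischer, and P. Hungerländer. New exact approaches to row layout problems. *Mathematical Programming Computation*, 11(4):703–754, 2019.

[12] M. Göös, R. Jain, and T. Watson. Extension complexity of independent set polytopes. *SIAM Journal on Computing*, 47(1):241–269, 2018.

[13] V. Kaibel and S. Weltge. A short proof that the extension complexity of the correlation polytope grows exponentially. *Discrete & Computational Geometry*, 53(2):397–401, 2015.

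[14] R. K. Martin, R. L. Rardin, and B. A. Campbell. Polyhedral characterization of discrete dynamic programming. *Operations Research*, 38(1):127–138, 1990.

[15] R. D. Meller. The multi-bay manufacturing facility layout problem. *International Journal of Production Research*, 35(5):1229–1237, 1997.

[16] J.-C. Picard and M. Queyranne. On the one-dimensional space allocation problem. *Operations Research*, 29(2):371–391, 1981.

[17] T. Rothvoss. The matching polytope has exponential extension complexity. *Journal of the ACM*, 64(6), 2017.

[18] M. Sinha. Lower bounds for approximating the matching polytope. In *Proceedings of SODA*, 2018.

[19] M. Yannakakis. Expressing combinatorial optimization problems by linear programs. *Journal of Computer and System Sciences*, 43(3):441–466, 1991.

[20] Subexponential algorithms for vertex-ordering problems. Preprint, arXiv:2612.48266.
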